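# SPURIOUS ENTROPY MINIMA BY DOMINATED CONVERGENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short proof of the theorem of Pham, Vrins and Verleysen on spurious entropy minima in blind source separation. The sources are finite mixtures of Gaussian modes with a common, sufficiently small variance. For two sources, the proof consists of one use of dominated convergence and a comparison of three angles. The same convergence lemma gives the exact position of the spurious minima for two identical symmetric bimodal sources, and the known extension to any number of sources. Neither entropy error bounds nor score functions are needed.

## 1. INTRODUCTION

Among the unit-variance mixtures of independent sources, the entropy is smallest at one of the sources [5]. A descent algorithm may however stop at a *spurious* local minimum, where the output is still a mixture. Such minima were observed numerically for multimodal sources (see [4]), and Pham, Vrins and Verleysen [1] presented two ways of establishing their existence.

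The first way treats a symmetric bimodal pair through a second order expansion of the entropy [6] and a closed form of the score function; the details are in [2]. The second gives the general theorem [1, Lemma 3], whose proof appeared in [3] together with an extension to $K$ sources. That proof, the simplest we know of, bounds the entropy of a mixture from both sides, using disjoint sets which nearly cover the modes and two kinds of tail integrals. It then studies the entropy of a discrete projection and transfers its minima to the output entropy. Each of these three steps has its own appendix. Here we work with the exact entropy and do not estimate the overlap between the modes.

The model is $\mathbf X=\mathbf A\mathbf S$, with $\mathbf A$ invertible and $K\ge2$ independent sources. For sources of equal variance, extraction by negentropy amounts to minimizing $H(\mathbf w^{\mathrm T}\mathbf S)$ over unit vectors $\mathbf w$, where $H(Y)=-\int p_Y\log p_Y$. If each source is a finite mixture of normal densities of variance $\sigma^2$, then

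$$\mathbf w^{\mathrm T}\mathbf S\ \text{ is distributed as }\ Z=\mathbf w^{\mathrm T}\mathbf U+\sigma V. \tag{1}$$

Here $\mathbf U$ takes distinct values $\mathbf u_1,\dots,\mathbf u_N\in\mathbb R^K$ with probabilities $q_1,\dots,q_N>0$, and $V$ is a standard normal variable independent of $\mathbf U$. The proofs use only (1), so the components of $\mathbf U$ may be dependent unless otherwise stated. We write $\phi$ for the density of $V$ and $h$ for the discrete entropy.

For $K=2$ we set $\mathbf w=[\cos\theta\ \ \sin\theta]^{\mathrm T}$ and write $U(\theta)$ and $Z_\theta$ for $\mathbf w^{\mathrm T}\mathbf U$ and $Z$. Since $H(Z_\theta)$ has period $\pi$, angles are read modulo $\pi$. A local minimum is spurious if it is not at a multiple of $\pi/2$.

Section 2 contains the whole proof of the main theorem. Sections 3 and 4 deduce the bimodal result and the extension to $K$ sources from the same lemma. The idea of relating the minima to coincidences between projected modes belongs to [1, 3, 4]. The small noise limit in Corollary 1 is known [1, 7, 8], and the tools used are all standard. The contribution is the shorter route to these results.

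## 2. THE CONTINUITY APPROACH

This approach starts from an exact formula. The variable $Z/\sigma$ has density $p(y)=\sum_m q_m\phi(y-\mathbf w^{\mathrm T}\mathbf u_m/\sigma)$ and entropy $H(Z)-\log\sigma=-\mathrm E\log p(Z/\sigma)$. Conditioning on $\mathbf U=\mathbf u_n$ yields

$$H(Z)-\log\sigma=-\sum_{n=1}^N q_n\,\mathrm E\log\sum_{m=1}^N q_m\,\phi(V+t_{nm}),\qquad t_{nm}=\frac{\mathbf w^{\mathrm T}(\mathbf u_n-\mathbf u_m)}{\sigma}. \tag{2}$$

The shift $t_{nn}$ is always zero, and this allows the other shifts to go to infinity. We put $\phi(\pm\infty)=0$, so that $\phi$ is continuous on $[-\infty,\infty]$.

**Lemma 1** *Fix an index $n$ and a polynomial $P$. Then*

$$\mathrm E\Big[P(V)\log\sum_{m=1}^N q_m\,\phi(V+t_m)\Big]$$

*is a finite and continuous function of $(t_1,\dots,t_N)\in[-\infty,\infty]^N$ on the set where $t_n=0$.*

*Proof.* The sum is continuous in the shifts and lies between $q_n\phi(V)$ and $1$. The integrand is thus dominated by the integrable variable $|P(V)\log[q_n\phi(V)]|$, and dominated convergence applies. ∎

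In particular, $H(Z)$ is continuous in $\mathbf w$. Now fix $\mathbf w$ and let $\sigma\to0$ in (2). Each $t_{nm}$ either stays at $0$ or tends to $\pm\infty$. The inner sum therefore tends to $Q_n\phi(V)$, where $Q_n=\Pr(\mathbf w^{\mathrm T}\mathbf U=\mathbf w^{\mathrm T}\mathbf u_n)$. Since $-\sum_n q_n\log Q_n=h(\mathbf w^{\mathrm T}\mathbf U)$, Lemma 1 with $P=1$ gives the following.

**Corollary 1** *For each unit vector $\mathbf w$, $H(Z)-\log\sigma\to h(\mathbf w^{\mathrm T}\mathbf U)+H(V)$ as $\sigma\to0$.*

We turn to $K=2$. One has $Q_n\ge q_n$, with equality for all $n$ unless $\mathbf w$ is orthogonal to some $\mathbf u_n-\mathbf u_m$, $n\ne m$. Each such difference is orthogonal to exactly one direction. Hence $h[U(\theta)]=h(\mathbf U)$ except at finitely many angles, where $h[U(\theta)]<h(\mathbf U)$. The main theorem [1, Lemma 3] places a minimum near each of them.

**Theorem 1** *Let $K=2$, let $Z_\theta$ be given by (1), and let $\theta_1,\dots,\theta_p$ be the angles in $[0,\pi)$ at which $h[U(\theta)]<h(\mathbf U)$. For all sufficiently small $\sigma$, the function $H(Z_\theta)$ has $p$ distinct local minimum points which tend respectively to $\theta_1,\dots,\theta_p$ as $\sigma\to0$.*

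*Proof.* Take $\delta\in(0,\pi/2)$ so small that the intervals $[\theta_j-\delta,\theta_j+\delta]$ are disjoint modulo $\pi$. Their endpoints are not among the $\theta_j$, so by Corollary 1,

$$H(Z_{\theta_j\pm\delta})-H(Z_{\theta_j})\ \longrightarrow\ h(\mathbf U)-h[U(\theta_j)]>0\qquad(\sigma\to0).$$

These $2p$ differences are thus positive for all $\sigma$ below some $\sigma_\delta>0$. The continuous function $H(Z_\theta)$ then attains its minimum over each interval at an interior point, which is a local minimum point within $\delta$ of $\theta_j$. As $\delta$ is arbitrarily small, we may let it decrease to $0$ with $\sigma$, slowly enough that $\sigma<\sigma_\delta$. This gives the convergence. ∎

For example, suppose that $U_1$ and $U_2$ are independent and that each takes at least two values. Then some four of the $\mathbf u_n$ are the corners of a rectangle with sides parallel to the axes. The two directions orthogonal to its diagonals are among the $\theta_j$ and are not multiples of $\pi/2$. At least two spurious minima therefore exist for small $\sigma$.

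## 3. THE DIRECT DERIVATIVE APPROACH

Consider two independent sources with the common density

$$p_S(s)=\{\phi[(s+\mu)/\sigma]+\phi[(s-\mu)/\sigma]\}/(2\sigma),\qquad\mu>0. \tag{3}$$

Theorem 1 gives minima near $\pi/4$ and $3\pi/4$. It is shown in [1, 2] that minima occur exactly at these angles, and that the second derivative there tends to infinity as $\sigma/\mu\to0$. Lemma 1 gives this too.

Put $\theta=\pi/4+\alpha$ and $\rho=\sqrt2\,\mu/\sigma$. The density of $Z_\theta/\sigma$ is

$$p_\alpha(y)=\tfrac14\sum_{\pm}\big[\phi(y\pm\rho\cos\alpha)+\phi(y\pm\rho\sin\alpha)\big].$$

It is even in $\alpha$. Denoting derivatives in $\alpha$ by dots, one has

$$\dot p_0=0,\qquad \ddot p_0(y)=\tfrac12\rho^2\phi''(y)+\tfrac14\rho\,[\phi'(y-\rho)-\phi'(y+\rho)].$$

We may differentiate $-\int p_\alpha\log p_\alpha$ twice under the integral sign. Indeed, for fixed $\rho$ there is a constant $C$, independent of $\alpha$, such that $p_\alpha\le Ce^{-y^2/4}$ and such that $|\log p_\alpha|$, $|\dot p_\alpha|/p_\alpha$ and $|\ddot p_\alpha|/p_\alpha$ are at most $C(1+y^2)$.

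At $\alpha=0$ the first derivative vanishes. The second is $-\int\ddot p_0\log p_0$, because $\dot p_0=0$ and $\int\ddot p_0=0$. Using $\phi'(y)=-y\phi(y)$, $\phi''(y)=(y^2-1)\phi(y)$ and the evenness of $p_0$, we get

$$\frac{\partial^2H(Z_\theta)}{\partial\theta^2}\Big|_{\theta=\pi/4}=\frac{\rho^2}{2}\,\mathrm E[(1-V^2)\log p_0(V)]+\frac{\rho}{2}\,\mathrm E[V\log p_0(V+\rho)]. \tag{4}$$

Both expectations have the form in Lemma 1, with weights $1/4$ and respective shifts $(0,0,\rho,-\rho)$ and $(0,\rho,\rho,2\rho)$. As $\rho\to\infty$, they tend to

$$\mathrm E\Big[(1-V^2)\log\frac{\phi(V)}2\Big]=\frac{\mathrm EV^4-\mathrm EV^2}{2}=1\qquad\text{and}\qquad \mathrm E\Big[V\log\frac{\phi(V)}4\Big]=0.$$

Thus (4) is asymptotic to $\rho^2/2=\mu^2/\sigma^2$. Finally, $Z_{\pi-\theta}$ has the same distribution as $Z_\theta$, so the same holds at $3\pi/4$. We have proved:

**Theorem 2** *For two independent sources with density (3), the angles $\pi/4$ and $3\pi/4$ are stationary points of $H(Z_\theta)$. The second derivative there is asymptotic to $\mu^2/\sigma^2$ as $\sigma/\mu\to0$. Both are therefore strict local minimum points when $\sigma/\mu$ is small enough.*

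## 4. THE RESCALING APPROACH

For $K>2$, the boundary of a neighborhood on the unit sphere no longer consists of two points, and the comparison must be uniform. Lemma 1 provides this if the neighborhood has size proportional to $\sigma$. To our recollection, the appendix of [3] also groups the modes by projection and works at this scale, and we claim no priority for either device.

Fix a unit vector $\mathbf w^*$ and write $m\sim n$ when $\mathbf w^{*\mathrm T}(\mathbf u_n-\mathbf u_m)=0$. The next statement contains [3, Lemma 3].

**Theorem 3** *Let $Z$ be given by (1), and assume that the differences $\mathbf u_n-\mathbf u_m$ with $m\sim n$ span the hyperplane orthogonal to $\mathbf w^*$. For all sufficiently small $\sigma$, $H(Z)$ has a local minimum point on the unit sphere, whose distance to $\mathbf w^*$ is $o(\sigma)$ as $\sigma\to0$.*

*Proof.* Fix $r>0$. For $0<\sigma\le1/(2r)$, parameterize a neighborhood of $\mathbf w^*$ in the sphere by

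$$\mathbf w=\sqrt{1-\sigma^2\|\mathbf s\|^2}\,\mathbf w^*+\sigma\mathbf s,\qquad\mathbf s\perp\mathbf w^*,\quad\|\mathbf s\|\le r,$$

and let $G(\sigma,\mathbf s)$ be the quantity (2). If $m\sim n$, then $t_{nm}=\mathbf s^{\mathrm T}(\mathbf u_n-\mathbf u_m)$. Otherwise $t_{nm}$ tends to $+\infty$ or to $-\infty$ as $\sigma\to0$, uniformly in $\mathbf s$. By Lemma 1, $G$ extends to a jointly continuous function on the compact set $0\le\sigma\le1/(2r)$, $\|\mathbf s\|\le r$. With $Q_n=\sum_{m\sim n}q_m$, this extension satisfies

$$G(0,\mathbf s)-G(0,\mathbf 0)=-\sum_n q_n\,\mathrm E\log R_n,\qquad R_n=\sum_{m\sim n}\frac{q_m}{Q_n}\,e^{-t_{nm}V-t_{nm}^2/2}.$$

Since $\mathrm ER_n=1$, Jensen's inequality gives $\mathrm E\log R_n\le0$, strictly unless $R_n$ is constant. If $\mathbf s\ne\mathbf 0$, the spanning assumption provides $m\sim n$ with $t_{nm}\neq0$. The corresponding $R_n$ is a strictly convex function of $V$, hence not constant. Thus $G(0,\mathbf s)>G(0,\mathbf 0)$.

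By compactness, $G(\sigma,\mathbf s)>G(\sigma,\mathbf 0)$ for all $\|\mathbf s\|=r$ once $\sigma$ is small. The minimum over $\|\mathbf s\|\le r$ is then interior, and it gives a local minimum point with $\|\mathbf w-\mathbf w^*\|\le\sqrt2\,r\sigma$. Let $r$ decrease slowly to $0$ with $\sigma$, as in Theorem 1. ∎

For example, suppose that the components $U_k$ are independent and that each takes at least two values, say $a_k$ and $a_k+d_k$. Let $\mathbf e_k$ be the coordinate vectors and take $\mathbf w^*$ proportional to $[1/d_1\ \cdots\ 1/d_K]^{\mathrm T}$. The $K$ points $\mathbf a+d_k\mathbf e_k$ are values of $\mathbf U$, are affinely independent, and have the same projection on $\mathbf w^*$. Theorem 3 applies, and for small $\sigma$ it gives a local minimum at which all $K$ sources are present in the output.

## 5. CONCLUSION

For finite mixtures of Gaussian modes with a common small variance, spurious entropy minima follow from the exact formula (2) and the fact that its inner sum lies between $q_n\phi(V)$ and $1$. This single observation replaces both the entropy approximator and the score function calculation of the earlier proofs. Like the results they reprove, the theorems are existence statements for small $\sigma$. They do not address the threshold $\sigma/\mu\approx0.63$ found numerically in [1] for the density (3).
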